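# Optimal Restricted Subspaces for Vector Optimization with Independently Rotated Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace minimization methods for multiobjective optimization combine an aggregated gradient with the last search direction. For one quadratic objective, exact minimization over this plane is the conjugate gradient (CG) method and loses nothing. We determine what should be stored for $m\ge2$ strongly convex quadratics whose Hessians have prescribed limiting spectra and independent Haar-distributed eigenvectors. In all results the dimension $n$ tends to infinity first, with the number of steps fixed.

We find the exact set of objective vectors that randomized first-order methods can reach in $k$ rounds of $o(n)$ Jacobian evaluations. We then construct a method with a separate memory for each objective. With suitable weights it matches any vector of this set in all objectives, using $O(k\log k)$ gradients per objective and $O(m\log k)$ stored vectors. For free Meixner spectra, which include the Marchenko–Pastur laws, $k$ Jacobian evaluations suffice. In contrast, unless all spectra are semicircular, CG on a weighted sum is optimal at every step for at most one positive weight vector.

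We also give a formula for the optimal linear rate. For log-uniform spectra on $[1,\kappa]$ with large $\kappa$, the best positive weights need $\Theta(\kappa^{1/(2m)})$ rounds per digit. For a discretized version with two equally weighted objectives, CG needs $\Omega(\kappa^{1/4})$ gradients per digit, while the new method needs polylogarithmically many.

**Keywords:** multiobjective optimization; subspace techniques; conjugate gradients; average-case complexity; free probability

## 1. Introduction

We consider the multiobjective optimization problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F_i(x)=\tfrac12\langle x,A_ix\rangle+\langle b_i,x\rangle,\qquad A_i=H_iD_iH_i^\top,\quad i=1,\dots,m, \tag{1}$$

where the $D_i$ are positive diagonal matrices and the $H_i$ are random orthogonal matrices.

Gradient methods for several objectives usually begin each iteration by merging the $m$ gradients into one direction, as in the steepest descent method of Fliege and Svaiter [11]. Lucambio Pérez and Prudente [17] added the previous direction and obtained nonlinear CG methods. Fukuda, Graña Drummond and Masuda [12] studied conjugate directions for quadratics. Chen, Tang and Yang [5] adapted the subspace approach of Yuan and Stoer [29], and further variants appear in [6, 14].

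Our starting point is the account of this subspace minimization Barzilai–Borwein method (SMBBMO) by Mahgoob [18]. That paper points out that the last direction has no clear conjugacy interpretation when there are several Hessians. It uses (1) as its ill-conditioned benchmark and suggests trying richer subspaces.

The underlying difficulty is one of size. For one Hessian, $k$ gradient evaluations generate a Krylov space of dimension $k+1$, and a two-dimensional recurrence minimizes over all of it. For $m$ noncommuting Hessians, $k$ rounds of evaluations can generate a space of dimension of order $m^k$. We ask whether an inexpensive recurrence can compete with this whole space, and we answer the question for (1) with independent Haar matrices $H_i$, as $n\to\infty$.

- **Attainable values.** A scalar recursion describes the exact set $Y_k$ of objective vectors attainable in $k$ rounds (Theorem 4.1). The lower bound allows randomization, arbitrary query points and $o(n)$ parallel queries.
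- **A nearly optimal method.** Algorithm 1 matches every vector of $Y_k$ with $O(k\log k)$ gradients per objective, for all spectra satisfying Assumption 2.1. For free Meixner spectra, a short recurrence does so with $k$ Jacobian evaluations.
- **The last direction.** We characterize the spectra and positive weights for which CG on the weighted sum is optimal at every step (Theorem 4.3). These cases are exceptional.
- **Conditioning.** We compute the optimal linear rate (Theorem 4.4). For log-uniform spectra, $\kappa^{1/(2m)}$ replaces $\sqrt\kappa$ (Theorem 5.1). For other spectra, weighted-sum CG can be exponentially more expensive per digit than Algorithm 1 (Theorem 5.2).

Existing multiobjective complexity bounds, such as [24, 26], concern the worst case. Average-case analysis through orthogonal polynomials was developed for one Hessian by Pedregosa and Scieur [22] and by Paquette et al. [21]. We know of no corresponding result for several Hessians.

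Several ingredients are borrowed. The reduction of arbitrary algorithms to Krylov spaces goes back to Nemirovsky [20], with randomized versions in [7, 9]. The limiting operators are Voiculescu's [27], and the product form of their resolvent is classical [2, 28]. Withholding from each operator its own previous output is a principle of approximate message passing [10, 16, 23], whose optimality for certain estimation problems was proved in [4]. Dyadic batching is familiar from fast convolution [13]. The main new step is a subspace, containing the full noncommutative Krylov space, whose exact limiting minimizer can be computed in such batches.

Section 2 fixes the model and notation. Section 3 constructs the method, and Section 4 proves its optimality and rate. Section 5 analyzes two ill-conditioned families. Section 6 concludes.

## 2. Preliminaries

Let $[m]=\{1,\dots,m\}$, let $\Delta_m$ be the unit simplex, and let $\mathbf 1=(1,\dots,1)$. The symbol $\preceq$ denotes the componentwise order on vectors and the semidefinite order on operators. For $\lambda\in\Delta_m$ we write $F_\lambda=\sum_i\lambda_iF_i$, and likewise $A_\lambda$ and $b_\lambda$. We call $\lambda$ *positive* if every $\lambda_i>0$. A quantity is $o_P(1)$ if it tends to zero in probability as $n\to\infty$.

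**Assumption 2.1.** Let $m\ge2$. The probability measures $\mu_1,\dots,\mu_m$ are supported in $[1,\kappa]$, and their supports have cardinalities $N_i\in\{2,3,\dots,\infty\}$. Moreover:

1. The $H_i$ are independent and Haar distributed on the orthogonal group.
2. The diagonal entries of $D_i$ are deterministic and lie in $[1,\kappa]$. They lie in $\operatorname{supp}\mu_i$ if $N_i<\infty$. Their empirical distribution converges weakly to $\mu_i$.
3. The $b_i$ are deterministic, and their Gram matrix does not depend on $n$.

This assumption is in force throughout.

A *$k$-round method* knows the $D_i$ and $b_i$ and may be randomized. In each of $k$ rounds it chooses a batch of points, measurably in the earlier answers, and receives $F$ and its Jacobian at them. The total number of points has a deterministic bound $o(n)$. The method then returns an arbitrary point. In particular, SMBBMO from a random starting point, stopped after $k$ evaluations, is a $k$-round method.

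### 2.1. Pareto Optimality Concepts

A point $x$ is a *Pareto solution* if no $z$ satisfies $F(z)\preceq F(x)$ and $F(z)\ne F(x)$. For (1), these points are exactly the minimizers of the functions $F_\lambda$. We use the merit function of [18],

$$u_0(x)=\sup_z\min_i\{F_i(x)-F_i(z)\}=\min_{\lambda\in\Delta_m}\{F_\lambda(x)-\min F_\lambda\}, \tag{2}$$

where the second equality is the minimax theorem.

### 2.2. The Tree of Words

Let $P_{i,j}$, $0\le j<N_i$, be the orthonormal polynomials of $\mu_i$. They satisfy

$$tP_{i,j}(t)=\beta_{i,j+1}P_{i,j+1}(t)+\alpha_{i,j}P_{i,j}(t)+\beta_{i,j}P_{i,j-1}(t), \tag{3}$$

with $\beta_{i,0}=0$ and $\beta_{i,j}>0$ for $1\le j<N_i$. If $N_i<\infty$, we put $\beta_{i,N_i}=0$, and the last identity holds on $\operatorname{supp}\mu_i$. By Assumption 2.1, all these identities hold exactly at $t=A_i$.

A *word* is a finite sequence of blocks $w=(i_1,j_1)\cdots(i_q,j_q)$, with $1\le j_l<N_{i_l}$ and $i_l\ne i_{l+1}$. It has length $|w|=\sum_lj_l$ and *ends in* $i_q$. The empty word $\emptyset$ ends in no index. Put

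$$P_w(A)=P_{i_q,j_q}(A_{i_q})\cdots P_{i_1,j_1}(A_{i_1}),\qquad P_\emptyset(A)=I.$$

If $v$ does not end in $i$, then $v(i,j)$ denotes $v$ with the block $(i,j)$ appended, and $v(i,0)=v$. The set $W$ of words is a tree rooted at $\emptyset$, in which the parent of $v(i,j)$ is $v(i,j-1)$.

On $\ell^2(W)$, with standard basis $(e_w)$, define

$$a_ie_{v(i,j)}=\beta_{i,j+1}e_{v(i,j+1)}+\alpha_{i,j}e_{v(i,j)}+\beta_{i,j}e_{v(i,j-1)},\qquad 0\le j<N_i. \tag{4}$$

On each chain $\{v(i,j)\}_j$, the operator $a_i$ is multiplication by $t$ in $L^2(\mu_i)$. Hence $I\preceq a_i\preceq\kappa I$ and $P_w(a)e_\emptyset=e_w$. Comparing (3) and (4), for every finitely supported $\xi$ we have

$$A_i\sum_w\xi_wP_w(A)=\sum_w(a_i\xi)_wP_w(A). \tag{5}$$

We write $a_\lambda=\sum_i\lambda_ia_i$ and $G(\lambda)=\langle e_\emptyset,a_\lambda^{-1}e_\emptyset\rangle$. Superscripts $+$, $0$ and $-$ on $a_i$ or $a_\lambda$ denote the parts that raise, preserve and lower the length of a word. Finally, let

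$$\chi(K)=\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2.$$

We use three published results.

**Fact 2.2.**

(a) (Asymptotic freeness [8, 27].) For every polynomial $p$ in $m$ noncommuting variables, $n^{-1}\operatorname{tr}p(A)\to\langle e_\emptyset,p(a)e_\emptyset\rangle$ in probability. In particular, the spectral distribution of $A_1+A_2$ tends to the spectral measure of $a_1+a_2$ at $e_\emptyset$, denoted $\mu_1\boxplus\mu_2$.

(b) (Erdős–Turán regularity [25, Chapters 3–4], combined with Chebyshev's extremal property.) Let $\nu$ be a probability measure on $[c,d]\subset(0,\infty)$ with an almost everywhere positive density. The squared $L^2(\nu)$ distance from $1/t$ to the polynomials of degree at most $k$ is $\chi(d/c)^{k+o(k)}$.

(c) ([1, 15].) Let $\mu$ have finite support, with all atoms of mass less than $1/2$. Put $\Phi(u)=1/\int(u-t)^{-1}d\mu(t)$ and $V=\{u\in\mathbb R:\Phi'(u)>2\}$, with the poles of $\Phi$ included in $V$. Then $\mu\boxplus\mu$ is absolutely continuous. For some homeomorphism $\psi$ of $\mathbb R$, it is supported on the closure of $\psi(V)$ and has positive density on $\psi(V)$.

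**Lemma 2.3.** *Let $E\subset\mathbb R^n$ be a subspace independent of $(A_1,\dots,A_m)$, with $\dim E\le d_n=o(n)$. For every noncommutative polynomial $p$,*

$$\sup_{x,y\in E,\ \|x\|=\|y\|=1}\big|\langle x,p(A)y\rangle-\langle e_\emptyset,p(a)e_\emptyset\rangle\langle x,y\rangle\big|=o_P(1).$$

*Proof.* Conjugating all $A_i$ by an independent Haar matrix $U\in SO(n)$ preserves their joint law. Condition on $A$ and $E$, and note that $\|p(A)\|\le C$ for a constant $C$.

For unit vectors $x,y$ and $n\ge3$, the function $U\mapsto\langle Ux,p(A)Uy\rangle$ is $2C$-Lipschitz and has mean $\langle x,y\rangle\operatorname{tr}p(A)/n$. By concentration on $SO(n)$ [19, Chapter 5], it deviates from its mean by more than $\eta$ with probability at most $2e^{-cn\eta^2/C^2}$.

The unit sphere of $E$ has a $1/4$-net with at most $9^{d_n}$ points. The norm of a bilinear form is at most twice its largest absolute value on pairs of net points. A union bound and Fact 2.2(a) finish the proof. ∎

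## 3. Subspace Minimization with a Separate Memory for Each Objective

Fix a horizon $k\ge1$ and weights $\lambda\in\Delta_m$.

### 3.1. Choice of Subspace

We assign each word a *clock* by

$$\operatorname{cl}(\emptyset)=0,\qquad \operatorname{cl}(v(i,j))=\operatorname{cl}(v)\oplus j\quad(j\ge1),$$

using one of two rules.

- **Ordinary clock:** $t\oplus j=t+j$.
- **Dyadic clock:** $t\oplus j$ is the least multiple of $2^{\lfloor\log_2j\rfloor}$ strictly greater than $t$.

In both cases $t<t\oplus j\le t+j$, and $t\oplus j$ is nondecreasing and unbounded in $j$. Therefore

$$T=\{w:\operatorname{cl}(w)\le k\}$$

is a finite rooted subtree containing $W_k=\{w:|w|\le k\}$. For the ordinary clock, $T=W_k$.

Given a subspace $E$ containing the $b_i$, we search among the points

$$x(u)=\sum_{w\in T}P_w(A)u_w,\qquad u=(u_w)\in E^T.$$

The dyadic subspace contains the ordinary one, but its minimizer will be cheaper to compute.

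### 3.2. Selection of the Reduced Model

Define

$$f_i(u)=\tfrac12\sum_{v,w\in T}(a_i)_{vw}\langle u_v,u_w\rangle+\langle b_i,u_\emptyset\rangle .$$

Suppose $E$ is as in Lemma 2.3. Applying that lemma to the finitely many matrices $P_v(A)^\top A_iP_w(A)$ and $P_w(A)$ gives

$$|F_i(x(u))-f_i(u)|\le\delta_n(1+\|u\|^2)\quad\text{for all }u\text{ and }i,\qquad\delta_n=o_P(1). \tag{6}$$

Let $\xi\in\mathbb R^T$ solve $(a_\lambda)_{T,T}\,\xi=e_\emptyset$. The unique minimizer of $f_\lambda$ is $u_w=-\xi_wb_\lambda$, and its value is $-\frac12\|b_\lambda\|^2\xi_\emptyset$. The corresponding point is

$$x_T(\lambda)=-\sum_{w\in T}\xi_wP_w(A)b_\lambda. \tag{7}$$

To compute $\xi$, set $r_i(t,j)=0$ if $j\ge N_i$ or $t\oplus j>k$. For the other $j\ge1$, define in decreasing order of $t$, and then of $j$,

$$
\begin{aligned}
\pi_i(t,j)&=\lambda_i\alpha_{i,j}+\lambda_i\beta_{i,j+1}r_i(t,j+1)+\sum_{l\ne i}h_l(t\oplus j),\\
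r_i(t,j)&=-\lambda_i\beta_{i,j}/\pi_i(t,j),
\end{aligned} \tag{8}
$$

where $h_l(t)=\lambda_l\alpha_{l,0}+\lambda_l\beta_{l,1}r_l(t,1)$ for $0\le t\le k$. This involves $O(mk^2)$ scalars and no gradients.

**Lemma 3.1.** *The recursion (8) is well defined, and*

$$\xi_\emptyset=\Big(\sum_lh_l(0)\Big)^{-1},\qquad \xi_{v(i,j)}=r_i(\operatorname{cl}(v),j)\,\xi_{v(i,j-1)}\quad\text{for }v(i,j)\in T,\ j\ge1. \tag{9}$$

*Proof.* The graph of $(a_\lambda)_{T,T}$ is contained in the tree $T$. Apply Gaussian elimination from the leaves to the root. All pivots are positive because $a_\lambda\succeq I$.

The diagonal entry at $v(i,j)$ is $\lambda_i\alpha_{i,j}+\sum_{l\ne i}\lambda_l\alpha_{l,0}$. The possible children are $v(i,j+1)$, with edge weight $\lambda_i\beta_{i,j+1}$, and $v(i,j)(l,1)$ for $l\ne i$, with edge weights $\lambda_l\beta_{l,1}$. Eliminating a child subtracts its squared edge weight divided by its pivot.

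By induction, the pivot at $v(i,j)$ is $\pi_i(\operatorname{cl}(v),j)$, and the pivot at the root is $\sum_lh_l(0)$. Back substitution gives (9). ∎

We write $G_k(\lambda)$ for $\xi_\emptyset$ under the ordinary clock. Equivalently,

$$G_k(\lambda)=\max\{2\zeta_\emptyset-\langle\zeta,a_\lambda\zeta\rangle:\ \operatorname{supp}\zeta\subset W_k\}. \tag{10}$$

### 3.3. Computing the Subspace Minimizer

The sum (7) can have exponentially many terms. The following algorithm evaluates it in batches. Put $R_i(t;j',j)=\prod_{q=j'}^jr_i(t,q)$, with empty products equal to $1$.

> **Algorithm 1 (dyadic subspace minimization).**
>
> **Input:** $k$, $\lambda$, the vectors $b_i$, and the coefficients in (3).
>
> 1. Evaluate (8) for the dyadic clock. Set $z^0=-\xi_\emptyset b_\lambda$ and $y_i^0=0$.
> 2. For $\tau=1,\dots,k$:
>
>    (a) For each $i\in[m]$ and each $L\in\{1,2,4,\dots\}$ with $L\mid\tau$ and $L<N_i$, set
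>    $$d_{i,L}=\sum_{t=\tau-L}^{\tau-1}R_i(t;1,L-1)\,(z^t-y_i^t).$$
>
>    (b) Summing over the same $L$, set
>    $$y_i^\tau=\sum_L\ \sum_{j=L}^{\min(2L,N_i)-1}R_i(\tau-1;L,j)\,P_{i,j}(A_i)\,d_{i,L},\qquad z^\tau=\sum_iy_i^\tau.$$
> 3. Return $\sum_{\tau=0}^kz^\tau$.

**Proposition 3.2.** *For every $n$, Algorithm 1 returns $x_T(\lambda)$ for the dyadic clock. It evaluates $\nabla F_i$ at most $2k(1+\log_2\min\{k,N_i\})$ times and can be run with $O(m\log 2k)$ stored vectors.*

*Proof.* We show by induction that $y_i^\tau$ is the part of (7) coming from words with clock $\tau$ that end in $i$. Given this for $t<\tau$, the vector $z^t-y_i^t$ is the part coming from words with clock $t$ that do not end in $i$.

Let $L\le j<2L$, where $L$ is a power of two. The word $v(i,j)$ has clock $\tau$ exactly when $L\mid\tau$ and $t=\operatorname{cl}(v)$ lies in $[\tau-L,\tau)$.

For such $t$ and every $q\ge L$ we have $t\oplus q=(\tau-1)\oplus q$, because no multiple of $L$ lies strictly between $t$ and $\tau$. By (8), the number $r_i(t,q)$ depends on $t$ only through the clocks $t\oplus q'$ with $q'\ge q$. Hence $r_i(t,q)=r_i(\tau-1,q)$ for $q\ge L$, and (9) gives

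$$\xi_{v(i,j)}=R_i(\tau-1;L,j)\,R_i(t;1,L-1)\,\xi_v .$$

Summing over $v$, $j$ and $L$ yields step 2.

A product $A_id=\nabla F_i(d)-b_i$ costs one gradient. By (3), the batch $(i,\tau,L)$ needs fewer than $2L$ products. Each $L$ occurs at most $k/L$ times, which gives the count. For storage, keep one running sum $d_{i,L}$ for each pair $(i,L)$ and reset it after use. ∎

Different objectives are evaluated at different points here. If only complete Jacobians are available, the count is multiplied by at most $m$.

A measure $\mu_i$ is called *free Meixner* if $\alpha_{i,j}=\alpha_{i,1}$ and $\beta_{i,j+1}=\beta_{i,2}$ for $1\le j<N_i$. This class contains the semicircle, arcsine, two-point and Marchenko–Pastur laws and their affine images [3]. For these laws no batching is needed.

**Proposition 3.3.** *If every $\mu_i$ is free Meixner, then $x_{W_k}(\lambda)$ can be computed with $k$ Jacobian evaluations and $O(m)$ stored vectors. Use the ordinary clock and put $\theta_i^\tau=\lambda_i/\pi_i(\tau-1,1)$. Start from $z^0=-G_k(\lambda)b_\lambda$ and $y_i^0=0$. For $0\le\tau<k$, set*

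$$
\begin{aligned}
y_i^{\tau+1}=-\theta_i^{\tau+1}\Big\{&A_iz^\tau-\alpha_{i,0}(z^\tau-y_i^\tau)-\alpha_{i,1}y_i^\tau\\
&+\theta_i^\tau\big[\beta_{i,1}^2(z^{\tau-1}-y_i^{\tau-1})+\beta_{i,2}^2y_i^{\tau-1}\big]\Big\}
\end{aligned} \tag{11}
$$

*and $z^{\tau+1}=\sum_iy_i^{\tau+1}$, omitting the second line of (11) when $\tau=0$. Then $x_{W_k}(\lambda)=\sum_{\tau=0}^kz^\tau$.*

*Proof.* Backward induction in (8) shows that $\pi_i(t,j)$ depends only on $i$ and $t+j$. Let $\zeta^\tau$ be the restriction of $\xi$ to words of length $\tau$, and let $\eta_i^\tau$ be its further restriction to words ending in $i$. Then (9) reads $\eta_i^{\tau+1}=-\theta_i^{\tau+1}a_i^+\zeta^\tau$. Moreover,

$$a_i^0\zeta^\tau=\alpha_{i,0}(\zeta^\tau-\eta_i^\tau)+\alpha_{i,1}\eta_i^\tau,$$

and for $\tau\ge1$,

$$a_i^-\zeta^\tau=a_i^-\eta_i^\tau=-\theta_i^\tau\big[\beta_{i,1}^2(\zeta^{\tau-1}-\eta_i^{\tau-1})+\beta_{i,2}^2\eta_i^{\tau-1}\big].$$

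Substitute $a_i^+=a_i-a_i^0-a_i^-$ and use (5). Step $\tau$ needs only the Jacobian at $z^\tau$. ∎

**Remark 3.4.** Algorithm 1 does not need the spectra in advance. At most $2k$ Lanczos steps with $A_i$, started from a fixed unit vector, estimate all the coefficients it uses. The estimates converge in probability by Lemma 2.3. For given $\lambda$ the output depends continuously on them, so it changes by $o_P(1)$.

## 4. Convergence Analysis

### 4.1. Optimality among All First-Order Methods

Define

$$Y_k=\Big\{y\in\mathbb R^m:\ \langle\lambda,y\rangle\ge-\tfrac12\|b_\lambda\|^2G_k(\lambda)\ \text{ for all }\lambda\in\Delta_m\Big\}.$$

**Theorem 4.1.** *Under Assumption 2.1, fix $k\ge1$ and let $n\to\infty$.*

*(i) The output $\hat x$ of any $k$-round method satisfies $\mathbb P\big(F(\hat x)+\eta\mathbf 1\in Y_k\big)\to1$ for every $\eta>0$.*

*(ii) For every $y\in Y_k$ and either clock, there is $\lambda\in\Delta_m$, independent of $n$, such that*

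$$F(x_T(\lambda))\preceq y+o_P(1)\mathbf 1.$$

*Consequently, every $y\in Y_k$ is matched by a $k$-round method, and also by Algorithm 1 with at most $2k(1+\log_2k)$ gradients per objective. If all $\mu_i$ are free Meixner, it is matched with $k$ Jacobian evaluations.*

*Proof.* (i) *Reduction to a Krylov space.* Let $U$ be uniform among the orthogonal matrices fixing all $b_i$, and independent of $A$. The objectives $x\mapsto F_i(Ux)$ have the same joint law as the $F_i$. We may therefore run the method on them and study $F(U\hat x)$.

Let the method make at most $M=o(n)$ queries. Take independent standard Gaussian vectors $\omega_1,\dots,\omega_{M+1}$, independent of $A$ and of the method's random seed. Put

$$E=\operatorname{span}\{b_1,\dots,b_m,\omega_1,\dots,\omega_{M+1}\},\qquad \mathcal K_t=\sum_{|w|\le t}P_w(A)E.$$

By (5), $A_i\mathcal K_t\subset\mathcal K_{t+1}$.

Condition on $A$ and the seed, and generate $U$ gradually. At each stage $U$ has been specified on a subspace $S$, initially $\operatorname{span}\{b_i\}$. Given the past, it is uniform among the orthogonal extensions of this partial map. There are two kinds of step.

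- Suppose a query $q$ is not in $S$. The image of its normalized component in $S^\perp$ is uniform on the unit sphere of $(US)^\perp$. Generate this image by projecting and normalizing the next unused $\omega_j$. Then $US$ becomes $US+\mathbb R\omega_j$.
- To answer the query we need the vectors $U^\top A_iUq$, which also determine the function values. If $A_iUq\notin US$, generate the preimage of its normalized component in $(US)^\perp$ uniformly on the unit sphere of $S^\perp$, using auxiliary randomness. Then $US$ becomes $US+\mathbb RA_iUq$.

In each round, process all queries before the answers. Treat $\hat x$ as a final unanswered query, and then complete $U$ uniformly. Every step uses the correct conditional distribution, so $U$ has the required law and is independent of $A$ and the seed.

By induction, $US\subset\mathcal K_t$ after round $t$. Thus $U\hat x\in\mathcal K_k$. In other words, $U\hat x=x(u)$ for some $u\in E^{W_k}$.

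*Comparison with the reduced model.* The space $E$ is independent of $A$, so (6) applies. For every $\lambda$ we have $f_\lambda(u)\ge-\frac12\|b_\lambda\|^2G_k(\lambda)$. Hence $f(u)\in Y_k$.

Let $B=\max_i\|b_i\|$. If $\|u\|\le4B+1$, then (6) shows that $F(x(u))-f(u)=o_P(1)$. If $\|u\|>4B+1$ and $\delta_n\le1/8$, then

$$F_i(x(u))\ge\tfrac12\|u\|^2-B\|u\|-\tfrac18(1+\|u\|^2)\ge0\quad\text{for all }i.$$

Since $Y_k$ contains $0$ and is closed under adding nonnegative vectors, (i) follows.

(ii) Take $E=\operatorname{span}\{b_i\}$. Up to isometry, the reduced problem on $E^T$ does not depend on $n$. The function $f_\lambda(u)-\langle\lambda,y\rangle$ is strongly convex in $u$ and linear in $\lambda\in\Delta_m$, so it has a saddle point $(u^*,\lambda^*)$. As $T\supset W_k$,

$$\max_i\{f_i(u^*)-y_i\}=\min_uf_{\lambda^*}(u)-\langle\lambda^*,y\rangle\le-\tfrac12\|b_{\lambda^*}\|^2G_k(\lambda^*)-\langle\lambda^*,y\rangle\le0.$$

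The vector $u^*$ minimizes $f_{\lambda^*}$, so $x(u^*)=x_T(\lambda^*)$. Now (6) proves (ii).

For the ordinary clock, querying all $P_w(A)b_{\lambda^*}$ with $|w|=t-1$ in round $t$ computes this point in $k$ rounds. The other two counts are Propositions 3.2 and 3.3. ∎

The weight $\lambda^*$ maximizes the concave function $-\frac12\|b_\lambda\|^2\xi_\emptyset(\lambda)-\langle\lambda,y\rangle$ on $\Delta_m$. Finding it needs no gradient evaluations.

**Corollary 4.2.** *Let*

$$u_k^*=\min_{\lambda\in\Delta_m}\tfrac12\|b_\lambda\|^2\big(G(\lambda)-G_k(\lambda)\big).$$

*Every $k$-round method has $u_0(\hat x)\ge u_k^*-o_P(1)$. Algorithm 1, run with a minimizing $\lambda$, has $u_0(\hat x)\le u_k^*+o_P(1)$.*

*Proof.* Expand $A_\lambda^{-1}=\kappa^{-1}\sum_{j\ge0}(I-A_\lambda/\kappa)^j$. Lemma 2.3 gives $\min F_\lambda=-\frac12\|b_\lambda\|^2G(\lambda)+o_P(1)$, uniformly in $\lambda$. The lower bound follows from (2) and Theorem 4.1(i). The upper bound follows from (2), (6) and $T\supset W_k$. ∎

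### 4.2. When the Last Direction Suffices

Freeze the weights in the subspace step of [5, 18], use the exact aggregated Hessian, and take the full step. Starting from $0$, the result is CG applied to $F_\lambda$ [29]. Its iterates minimize $F_\lambda$ over the spaces $\operatorname{span}\{A_\lambda^jb_\lambda:j\le k\}$. By (5) and (6), this minimum tends to $-\frac12\|b_\lambda\|^2G_k^{\rm cg}(\lambda)$, where $G_k^{\rm cg}$ is the maximum in (10) restricted to

$$\mathcal C_k=\operatorname{span}\{a_\lambda^je_\emptyset:j\le k\}.$$

**Theorem 4.3.** *Let $\lambda$ be positive. Then $G_k^{\rm cg}(\lambda)=G_k(\lambda)$ for all $k$ if and only if there are constants $c_1,c_2$ such that*

$$\lambda_i(\alpha_{i,j}-\alpha_{i,0})=c_1,\qquad\lambda_i^2(\beta_{i,j+1}^2-\beta_{i,1}^2)=c_2\qquad(i\in[m],\ 1\le j<N_i). \tag{12}$$

*If all $\mu_i$ are semicircular, this holds for every positive $\lambda$. Otherwise it holds for at most one.*

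*Proof.* The operators $a_\lambda^0$ and $a_\lambda^-a_\lambda^+$ are diagonal. At a word with last block $(i,j)$, their entries differ from those at the root by the two left-hand sides of (12). Since $m\ge2$, every admissible block $(i,j)$ ends some word of each length at least $j$. Thus (12) says exactly that both operators are constant on each level of the tree.

Put $v_k=(a_\lambda^+)^ke_\emptyset$. This vector is supported on level $k$ and is strictly positive there.

Suppose (12) holds. Then $a_\lambda v_j\in\operatorname{span}\{v_{j-1},v_j,v_{j+1}\}$, with $v_{-1}=0$, so $\mathcal C_k=\operatorname{span}\{v_0,\dots,v_k\}$. The residual $e_\emptyset-a_\lambda\zeta$ of the maximizer on $\mathcal C_k$ lies in $\mathcal C_{k+1}$ and is orthogonal to $\mathcal C_k$. It is therefore a multiple of $v_{k+1}$ and vanishes on $W_k$. Hence $\zeta$ also solves (10).

Conversely, suppose the values agree for all $k$, as they trivially do for $k=0$. By strict concavity, the maximizer $\xi$ in (10) lies in $\mathcal C_k$. Its restriction to level $k$ is then a multiple of $v_k$, and it is nonzero by (9). Its residual vanishes on $W_k$, so that residual is a nonzero multiple of $v_{k+1}$. Thus $v_{k+1}\in\mathcal C_{k+1}$.

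It follows that $\mathcal C_k=\operatorname{span}\{v_0,\dots,v_k\}$ for every $k$. Comparing levels in $a_\lambda v_k$ and $a_\lambda v_{k+1}$ shows that $a_\lambda^0v_k$ and $a_\lambda^-a_\lambda^+v_k$ are multiples of $v_k$. Positivity of $v_k$ gives (12).

Finally, $c_1=c_2=0$ means that each $\mu_i$ has constant recurrence coefficients, that is, each is semicircular. If either constant is nonzero, (12) determines the ratios of the $\lambda_i$. ∎

The laws in (12) also arise in the free regression problem of Bożejko and Bryc [3].

### 4.3. Linear Convergence

For $b_\lambda\ne0$, the best limiting relative error in $F_\lambda$ after $k$ rounds is $(G-G_k)/G$. Define

$$\rho(\lambda)=\limsup_{k\to\infty}\big(G(\lambda)-G_k(\lambda)\big)^{1/k},$$

and define $\rho^{\rm cg}$ in the same way from $G_k^{\rm cg}$. The asymptotic number of rounds per digit is proportional to $1/\log(1/\rho)$.

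**Theorem 4.4.** *Let $\lambda$ be positive. The equations*

$$\int\frac{d\mu_i(t)}{\lambda_it+s_i}=\Gamma\quad(i\in[m]),\qquad\sum_i\int\frac{\lambda_it}{\lambda_it+s_i}\,d\mu_i(t)=1 \tag{13}$$

*have a unique solution with $\Gamma,s_1,\dots,s_m>0$, and $\Gamma=G(\lambda)$. Put*

$$\gamma_{i,j}=\frac1\Gamma\int\frac{P_{i,j}(t)}{\lambda_it+s_i}\,d\mu_i(t),\qquad g_i(z)=\sum_{1\le j<N_i}\gamma_{i,j}^2z^j.$$

*Then, with $\infty/(1+\infty)$ read as $1$,*

$$\frac1{\rho(\lambda)}=\sup\Big\{z\ge1:\ \sum_{i=1}^m\frac{g_i(z)}{1+g_i(z)}<1\Big\}. \tag{14}$$

*Proof.* For $0<\Gamma\le\min_i\int(\lambda_it)^{-1}d\mu_i$, the first equations determine $s_i\ge0$, continuous and decreasing in $\Gamma$. The $i$th term of the last equation is $d_i=1-s_i\Gamma$. It increases strictly with $\Gamma$, starting from $0$. At the right endpoint one $d_i$ equals $1$ and the others are positive. This proves existence and uniqueness. It also gives $\sum_is_i=(m-1)/\Gamma$.

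Define $\xi^*_w=\Gamma\prod_l\gamma_{i_l,j_l}$ for $w=(i_1,j_1)\cdots(i_q,j_q)$. Let $z>0$ and $x_i=g_i(z)/(1+g_i(z))$, so that $g_i(z)=\sum_{l\ge1}x_i^l$. Splitting arbitrary index sequences into maximal constant runs gives

$$\sum_w(\xi_w^*)^2z^{|w|}=\Gamma^2\sum_{q\ge0}\ \sum_{\substack{i_1,\dots,i_q\\ i_l\ne i_{l+1}}}\ \prod_lg_{i_l}(z)=\Gamma^2\sum_{q\ge0}\Big(\sum_ix_i\Big)^q. \tag{15}$$

By Parseval's identity,

$$1+g_i(1)=\Gamma^{-2}\int\frac{d\mu_i}{(\lambda_it+s_i)^2}<\frac1{s_i\Gamma}=\frac1{1-d_i}.$$

Hence $x_i<d_i$ at $z=1$. Since $\sum_id_i=1$, we have $\xi^*\in\ell^2(W)$.

Let $\Pi_i$ project onto the words that do not end in $i$. On the chain $\{v(i,j)\}_j$, the vector $\xi^*$ represents the function $\xi_v^*/(\Gamma(\lambda_it+s_i))$. Therefore

$$(\lambda_ia_i+s_i)\xi^*=\Gamma^{-1}\Pi_i\xi^*.$$

Sum over $i$ and use $\sum_i\Pi_i=(m-1)I+e_\emptyset e_\emptyset^\top$. The result is $a_\lambda\xi^*=e_\emptyset$, so $\Gamma=G(\lambda)$.

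By (10), $G-G_k$ is the squared $a_\lambda$-distance from $\xi^*$ to the vectors supported on $W_k$. Consequently

$$\sum_{|w|>k}(\xi_w^*)^2\le G-G_k\le\kappa\sum_{|w|>k}(\xi_w^*)^2. \tag{16}$$

Thus $1/\rho$ is the radius of convergence of (15), which is (14). ∎

We record the case of equal laws $\mu_i=\mu$ and equal weights. Choose $s>0$ so that $\varphi(t)=s/(t+s)$ has mean $1-1/m$, and let $\varphi_j$ be its coefficients in the orthonormal polynomials of $\mu$. Then $s_i=s/m$ and $\gamma_{i,j}=\varphi_j/\varphi_0$. The inequality in (14) becomes $\sum_{j\ge0}\varphi_j^2z^j<\varphi_0$, or equivalently

$$\sum_{j\ge1}\varphi_j^2(z^j-1)<\int\varphi(1-\varphi)\,d\mu. \tag{17}$$

## 5. Quadratic, Ill-Conditioned Benchmarks

We evaluate the rates analytically for two families of spectra.

### 5.1. Log-Uniform Spectra

**Theorem 5.1.** *Let every $\mu_i$ have density $1/(t\log\kappa)$ on $[1,\kappa]$. Then $\rho(\lambda)\ge\chi(\kappa^{1/m})$ for every positive $\lambda$. For equal weights and $\kappa\ge\kappa_0(m)$, we have $\rho(\lambda)\le1-c\kappa^{-1/(2m)}$ with an absolute constant $c>0$. Hence the best positive weights need $\Theta(\kappa^{1/(2m)})$ rounds per digit.*

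*Proof.* Put $K_i=(\lambda_i\kappa+s_i)/(\lambda_i+s_i)$. The last equation in (13) becomes $\prod_iK_i=\kappa$, so some $K_i\ge\kappa^{1/m}$. Keeping only the words $(i,j)$ in (16) gives

$$G-G_k\ge\Gamma^2\sum_{j>k}\gamma_{i,j}^2.$$

The right side is the squared $L^2(\mu_i)$ distance from $1/(\lambda_it+s_i)$ to the polynomials of degree at most $k$. Fact 2.2(b) yields $\rho(\lambda)\ge\chi(K_i)\ge\chi(\kappa^{1/m})$.

For equal weights, $(\kappa+s)/(1+s)=\kappa^{1/m}$. Hence $M=\sqrt{\kappa/s}$ satisfies $M/\kappa^{1/(2m)}\to1$ as $\kappa\to\infty$. For large $\kappa$,

$$\int\varphi(1-\varphi)\,d\mu=\frac{\varphi(1)-\varphi(\kappa)}{\log\kappa}\ge\frac1{2\log\kappa}. \tag{18}$$

Let $T_l$ be the Chebyshev polynomial of degree $l\ge1$, and set

$$q_l(t)=\frac{1-T_l(1-2t/\kappa)}{1-T_l(1+2s/\kappa)}.$$

Since $q_l(-s)=1$, the function $\varphi(1-q_l)$ is a polynomial of degree $l-1$. Thus

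$$E_l:=\sum_{j\ge l}\varphi_j^2\le\int\varphi^2q_l^2\,d\mu.$$

Write $x=l/M$ and $v=t/s$. On $[1,\kappa]$ the numerator of $q_l$ lies between $0$ and $2\min(1,x^2v)$. The denominator has absolute value $2\sinh^2(l\operatorname{arsinh}(1/M))\ge2\sinh^2(x/2)$. Using $\min(1,y)^2\le y^{7/4}$, we obtain

$$E_l\le\frac{x^{7/2}}{\sinh^4(x/2)\log\kappa}\int_0^\infty\frac{v^{3/4}\,dv}{(1+v)^2}\le\frac{Cx^{-1/2}e^{-x}}{\log\kappa}.$$

Take $z=1+c'/M$ with $0<c'\le1/2$. Then $z^l\le e^{x/2}$, and

$$\sum_{j\ge1}\varphi_j^2(z^j-1)=(z-1)\sum_{l\ge1}z^{l-1}E_l\le\frac{Cc'}{\log\kappa}\int_0^\infty x^{-1/2}e^{-x/2}\,dx.$$

For a small absolute constant $c'$, this and (18) give (17). Hence $1/\rho\ge1+c'/M$. ∎

For two objectives with these spectra, the benchmark has difficulty $\kappa^{1/4}$ per digit. Minimizing either objective alone has difficulty $\sqrt\kappa$, by Fact 2.2(b).

### 5.2. Separation from Weighted-Sum Conjugate Gradients

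We now discretize the log-uniform law. Each Hessian then has few distinct eigenvalues, but the spectrum of their sum fills an interval.

**Theorem 5.2.** *Let $m=2$ and $\lambda=(\frac12,\frac12)$. Let $N$ be the least odd integer with $N\ge16\log^2\kappa$, and let $\mu_1=\mu_2=\mu$ be uniform on $\{\kappa^{j/(N-1)}:0\le j<N\}$. For large $\kappa$ and absolute constants $c,C>0$,*

$$\log\frac1{\rho(\lambda)}\ge\frac c{\log^3\kappa},\qquad\log\frac1{\rho^{\rm cg}(\lambda)}\le\frac C{\kappa^{1/4}}.$$

*Thus, if $b_\lambda\neq0$, Algorithm 1 needs asymptotically $O(\log^3\kappa\,\log\log\kappa)$ gradients per digit, whereas CG on $F_\lambda$ needs $\Omega(\kappa^{1/4})$.*

*Proof.* Let $h=\log\kappa/(N-1)$ be the logarithmic spacing of the atoms.

*The optimal rate.* The symmetry $t\mapsto\kappa/t$ shows that $s=\sqrt\kappa$ in (17). The atoms within a factor $e$ of $s$ have total mass at least $1/\log\kappa$. On them $\varphi(1-\varphi)>1/6$. So the right side of (17) exceeds $1/(6\log\kappa)$.

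The left side of (17) is at most $z^N-1$. Therefore

$$1/\rho\ge\big(1+1/(6\log\kappa)\big)^{1/N},$$

which is the first bound. Algorithm 1 has limiting relative error at most $(G-G_k)/G$. By Proposition 3.2 it costs $O(k\log N)$ gradients.

*The spectrum of the sum.* Let $u\in(1,\kappa)$ not be an atom, and put $Q=\big(\int(u-t)^{-2}d\mu\big)^{1/2}$. The atom just below $u$ is within distance $uh$, so $1/u\le h\sqrt N\,Q$.

By Cauchy–Schwarz, the two atoms enclosing $u$ contribute at most $\sqrt{2/N}\,Q$ to $\int|u-t|^{-1}d\mu$. On either side, the $j$th of the remaining atoms has $|\log(t/u)|\ge jh$. Since $u/|u-t|\le1+1/|\log(t/u)|$, these atoms together contribute at most

$$\frac1u\Big(1+\frac{2(1+\log N)}{Nh}\Big)\le\frac2u$$

for large $\kappa$. Consequently, uniformly in $u$,

$$\Big|\int\frac{d\mu(t)}{u-t}\Big|\le\Big(\sqrt{2/N}+2h\sqrt N\Big)Q=\big(\tfrac12+o(1)\big)Q\qquad(\kappa\to\infty).$$

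In the notation of Fact 2.2(c), $\Phi'(u)=Q^2\Phi(u)^2$, so $u\in V$. At an atom, $\Phi'=N>2$. Hence $[1,\kappa]\subset V$.

The partial fraction expansion of $\Phi$ gives $\Phi'(u)=1+\sum_j\sigma_j(u-p_j)^{-2}$, with $\sigma_j>0$ and poles $p_j\in(1,\kappa)$. This function is monotone on each of the two outer half-lines. So $V$ is an interval. By Fact 2.2(c), $\mu\boxplus\mu$ is supported on one interval $[\ell_-,\ell_+]$ and has positive density in its interior.

The spectral subspaces on which $A_1\preceq\sqrt\kappa I$ and $A_2\preceq\sqrt\kappa I$ each have dimension $n(N+1)/(2N)+o(n)$. Their intersection has dimension at least $n/N-o(n)$. By the min–max principle, a positive fraction of the eigenvalues of $A_1+A_2$ are at most $2\sqrt\kappa$. A positive fraction are at least $\kappa$, because $A_1+A_2\succeq A_1$. Fact 2.2(a) now gives $\ell_+/\ell_-\ge\sqrt\kappa/2$.

*The CG rate.* Let $\nu$ be the spectral measure of $a_\lambda=(a_1+a_2)/2$ at $e_\emptyset$. Then

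$$G-G_k^{\rm cg}=\min_{\deg p\le k}\int t\,\big(1/t-p(t)\big)^2d\nu(t).$$

The factor $t$ lies in $[1,\kappa]$ and does not affect the rate. By Fact 2.2(b), $\rho^{\rm cg}=\chi(\ell_+/\ell_-)\ge\chi(\sqrt\kappa/2)$, which is the second bound. ∎

## 6. Conclusions

For independently rotated quadratics in the high-dimensional limit, we determined exactly which objective vectors can be reached in $k$ rounds of first-order information. One aggregated gradient with fixed weights and one previous direction attain this optimum at every step only in the exceptional case (12). Keeping $O(\log k)$ directions for each objective always matches it, at a logarithmic factor in the number of gradients.

**Outlook.** Three questions remain open.

- **The logarithm.** It is unnecessary for free Meixner spectra. We do not know whether it can be removed in general.
- **Finite dimension.** Our optimality statements let $n\to\infty$ before $k\to\infty$. They do not cover runs whose length is comparable to $n$, and we have not studied rounding errors.
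- **Changing weights.** Theorem 4.1(i) applies to SMBBMO itself, but Theorems 4.3 and 5.2 compare with CG at fixed weights. We have not determined the exact average-case rate of SMBBMO with its adaptive weights.
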